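# The Online Constrained Chebyshev Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained nonlinear acceleration (CNA) recombines past gradient steps using weights of Euclidean norm at most $C$. Its analysis rests on a constrained Chebyshev problem, which describes a single extrapolation. We pose the corresponding problem for the online scheme, where every extrapolated point is fed back, and solve it to first order in $\sqrt\kappa$, where $\kappa$ is the inverse condition number. Over all weight sequences, stationary or not, the best convergence factor on quadratics is $1-\gamma(C)\sqrt\kappa+O(\kappa)$, for an explicit function $\gamma$ increasing from $0$ to $2$. We then show that online CNA with full memory, which does not know $\kappa$, reaches this rate up to a logarithmic factor for every $C>0$. In particular, Anderson acceleration still accelerates when its weights are no larger in norm than those of gradient descent. This extends to smooth strongly convex functions in a neighborhood of polynomial size.

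## 1 Introduction

Extrapolation speeds up an iteration by recombining the points it has already produced. Let $f$ be $L$-smooth and $\mu$-strongly convex, let $\kappa=\mu/L<1$, and let $g(y)=y-\nabla f(y)/L$. An online extrapolation scheme reads

$$y_k=\sum_{i=0}^{k-1}c^k_i\,g(y_i),\qquad \mathbf 1^Tc^k=1. \tag{1}$$

Gradient descent has weights of norm one, and on quadratics its error decays roughly like $e^{-N\kappa}$. Nesterov's method [9] has two nonzero weights, of total norm close to $\sqrt5$, and decays roughly like $e^{-N\sqrt\kappa}$. Anderson acceleration [2] picks unconstrained weights by least squares and attains the Chebyshev rate [5], roughly $e^{-2N\sqrt\kappa}$.

Large weights amplify any departure from the quadratic model. Scieur, Oyallon, d'Aspremont and Bach [14] therefore study CNA, which bounds the Euclidean norm of the weights, and they advocate running it online as in (1). Their optimal online rate, however, is for unconstrained weights. They analyze the constraint through polynomials with bounded *monomial* coefficients. This models one extrapolation applied to plain gradient steps. Online, each extrapolation is written in a basis built by the earlier ones, so the extremal problem is different. We ask two questions.

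1. What is the best rate that scheme (1) can achieve with $\|c^k\|\le C$?
2. Does the greedy choice made by CNA achieve it?

**Contributions.**

- We show that the best exponent per iteration is $\gamma(C)\sqrt\kappa\,(1+O(\sqrt\kappa))$, with $\gamma$ given by (5) (Theorem 2.7). For instance $\gamma(1)\approx0.68$ and $\gamma(\sqrt5)\approx1.33$, while
$$\gamma(C)\sim\tfrac{5\sqrt5}{3\pi}\,C^2\quad(C\to0),\qquad 2-\gamma(C)\sim\tfrac37\big(\tfrac{30\pi}{7}\big)^{2/3}C^{-4/3}\quad(C\to\infty). \tag{2}$$
A stationary scheme with finite memory attains this rate.
- The lower bound holds at every horizon, covers time-varying and data-dependent weights, and only uses the average of $\|c^k\|^2$ (Theorem 2.5 and Corollary 2.6).
- Online CNA matches it up to a logarithmic factor for every $C>0$ (Theorem 4.1). With $C=1$ and restarts, it keeps this rate under nonlinear perturbations of size polynomial in $\kappa$ (Proposition 4.2).

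### 1.1 Related work

On linear problems, unconstrained Anderson acceleration is essentially GMRES [17]. On nonlinear ones it can diverge, even for well-conditioned convex objectives [11]. Toth and Kelley [15] assume bounded weights and recover locally the rate of the underlying iteration. Wei et al. [18] obtain Krylov-type rates for restarted variants, in a neighborhood that is not made explicit.

Regularized and constrained Chebyshev problems were introduced in [13, 14]. The closest later work is by Barré, Taylor and d'Aspremont [3], who extrapolate $k$ plain steps under an $\ell_1$ constraint and then restart. Their bound reaches the Chebyshev value only for weights exponentially large in $k$. For sliding windows, Garner, Lerman and Zhang [4] and Lerman and Zhang [7] prove that capped Anderson acceleration strictly improves on the plain iteration, but do not obtain a square-root gain. To our knowledge, neither the optimal rate of (1) under a norm bound nor an accelerated rate for least-squares weights under a constant bound was known.

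Several of our tools are classical. Stationary methods are built from conformal maps in [10]. The map $\psi$ below describes self-similar Laplacian growth at the tip of a slit; see [1, 16] for such solutions in other geometries. We also use Schur's eigenvalue inequality [12] and the logarithmic bound on triangular truncation [6]. The idea of averaging orthogonal residuals comes from Nemirovski's analysis of conjugate gradients [8].

## 2 Online Acceleration of Linear Algorithms

Norms are Euclidean for vectors and spectral for matrices, unless marked otherwise. We write $r(y)=y-g(y)$ for the residual, and $r_k=r(y_k)$.

### 2.1 Online Constrained Chebyshev Polynomials

In this section $g$ is a gradient step on a quadratic:

$$g(y)=G(y-x^*)+x^*,\qquad G=G^T,\qquad 0\preceq G\preceq(1-\kappa)I. \tag{3}$$

Scheme (1) then gives $r_k=p_k(G)r_0$, where

$$p_0=1,\qquad p_k(x)=x\sum_{i<k}c^k_i\,p_i(x).$$

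Thus $\deg p_k\le k$ and $p_k(1)=1$. Any $k$ weights that sum to one have norm at least $k^{-1/2}$, with equality only for uniform weights. We therefore set $C_k=\max\{C,k^{-1/2}\}$, which equals $C$ as soon as $k\ge m:=\lceil C^{-2}\rceil$.

**Definition 2.1.** The value of the *online constrained Chebyshev problem* is

$$\mathcal O_N^{C,\kappa}=\min\Big\{\max_{x\in[0,1-\kappa]}|p_N(x)|\ :\ \mathbf 1^Tc^k=1,\ \|c^k\|\le C_k\ \text{ for }1\le k\le N\Big\}.$$

Unlike its offline counterpart, this is not a convex program, since $p_N$ involves products of weights.

### 2.2 The Trade-off Function

On the half-plane $\mathbb H=\{\operatorname{Re}\eta>0\}$, define

$$\psi(\eta)=\frac34\int_{-1}^1\frac{s^2(1-s^2)}{s^2+\eta^2}\,ds=1+\frac32\eta^2-\frac32\eta(1+\eta^2)\arctan\frac1\eta .$$

Here $\arctan(1/\eta)=\frac1{2\mathrm i}\big(\log(\eta+\mathrm i)-\log(\eta-\mathrm i)\big)$, with principal logarithms. Differentiating $\psi(\eta)/(\eta+\eta^3)$ gives

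$$\eta(1+\eta^2)\psi'=(1+3\eta^2)\psi-1. \tag{4}$$

**Proposition 2.2.** *The function $\psi$ extends continuously to $\overline{\mathbb H}$, tends to $0$ at infinity, and has the following properties.*

1. *In $\mathbb H$, it is real only on $(0,\infty)$. There $\psi$ decreases from $1$ to $0$ and $\eta^2\psi$ increases from $0$ to $1/5$, both with nonzero derivative. Moreover $\psi(\eta)\ge1/(5+5\eta^2)$ for $\eta>0$.*
2. *For real $|t|\ge1$ we have $\psi(\mathrm it)<0$. For $|t|<1$ we have $\operatorname{Im}\psi(\mathrm it)=-\frac{3\pi}4t(1-t^2)$.*
3. *The map $(\rho,t)\mapsto\rho\,\psi(\mathrm it)$ is injective on $(0,\infty)\times(-1,1)$, and its Jacobian has absolute value $\frac{3\pi}{4}\rho$.*

**Proof.** Continuity follows from the closed form, where the factor $1+\eta^2$ cancels the logarithmic singularities. The limit at infinity and item 1 follow from the integral, using $\frac34\int_{-1}^1 s^2(1-s^2)\,ds=\frac15$ and the fact that $\operatorname{Im}(s^2+\eta^2)^{-1}$ has the sign of $-\operatorname{Im}\eta^2$.

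For $\eta=\mathrm it$ with $|t|>1$ the integral is negative, and $\psi(\pm\mathrm i)=-\frac12$. For $|t|<1$ the arctangent has real part $\pi/2$. This proves item 2.

Let $\phi(t)=\psi(\mathrm it)$ on $(-1,1)$. By (4), $t(1-t^2)\phi'=(1-3t^2)\phi-1$. Multiplying by $\bar\phi$, taking imaginary parts and using item 2, we get

$$\operatorname{Im}(\bar\phi\phi')=-\tfrac{3\pi}4 .$$

This gives the Jacobian. Since $\phi$ avoids $(-\infty,0]$, it also shows that the principal argument of $\phi$ is strictly decreasing, which gives injectivity. ∎

For $a>0$, let $\rho_a=1/\psi(a)>1$. We define $\gamma(C)$ parametrically by

$$C^2=\frac{3\pi}{10}\,a\rho_a\big(5+5a^2-\rho_a\big),\qquad \gamma=2a\sqrt{5/\rho_a}. \tag{5}$$

Let $h$ be the inverse of $a\mapsto\rho_a$, extended by $h=0$ on $(0,1]$.

**Proposition 2.3.** *Equation (5) defines a continuous increasing bijection $\gamma:(0,\infty)\to(0,2)$ that satisfies (2). In addition,*

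$$C^2=\frac{9\pi}8\,a\rho_a^2\int_{-1}^1\frac{t^2(1-t^2)^2}{t^2+a^2}\,dt, \tag{6}$$

$$\int_0^{\rho_a}h(\rho)\,\rho\,d\rho+\frac{C^2}{3\pi}=\frac25\,a\rho_a^2. \tag{7}$$

**Proof.** Writing one factor $1-t^2$ as $(1+a^2)-(t^2+a^2)$ shows that the integral in (6) equals $\frac43\big((1+a^2)\psi(a)-\frac15\big)$. This proves (6).

By (4), $\eta(1+\eta^2)/\psi$ is a primitive of $\psi^{-2}$. Integrating by parts,

$$\int_0^{\rho_a}h(\rho)\rho\,d\rho=\tfrac12a\rho_a^2-\tfrac12\int_0^a\psi^{-2}d\eta=\tfrac12a\rho_a^2-\tfrac12a(1+a^2)\rho_a,$$

which gives (7).

Differentiating (7) in $a$ yields $(C^2)'=\frac{3\pi}5\rho_a(2\rho_a-a\rho_a')$. This is positive because $(\rho_a/a^2)'<0$. Likewise, $\gamma^2=20a^2\psi(a)$ increases from $0$ to $4$.

As $a\to0$ we have $\rho_a\to1$, so $C^2\sim\frac{6\pi}5a$ and $\gamma\sim2\sqrt5\,a$. As $a\to\infty$, expanding the integral gives $\rho_a=5a^2+\frac{15}7+O(a^{-2})$, so $C^2\sim\frac{30\pi}7a^3$ and $2-\gamma\sim\frac3{7a^2}$. The remaining claims follow. ∎

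### 2.3 Lower Bound

Consider arbitrary real weights in (1), and let $E_N=\sum_{k=1}^N\|c^k\|^2$. We first turn a bound on $E_N$ into a constraint on the last polynomial alone. Write $\log^+=\max\{\log,0\}$.

**Proposition 2.4.** *The function $U(w)=\log^+|p_N(1/w)|$ satisfies*

$$\int_{\mathbb C}U\,d\mathrm{Area}\le\frac\pi2E_N .$$

**Proof.** Let $W$ be the $N\times N$ matrix with rows $0,c^1,\dots,c^{N-1}$, padded with zeros and indexed from $0$. It is strictly lower triangular, and $(p_0,\dots,p_{N-1})^T=(I-xW)^{-1}\mathbf e_0$. Fill its zero row with a rotated copy of the last weights:

$$W_\vartheta=W+e^{\mathrm i\vartheta}\mathbf e_0(c^N)^T .$$

The formula for the determinant of a rank-one update gives

$$\det(I-xW_\vartheta)=1-e^{\mathrm i\vartheta}x\,(c^N)^T(I-xW)^{-1}\mathbf e_0=1-e^{\mathrm i\vartheta}p_N(x).$$

Let $w_j(\vartheta)$ be the eigenvalues of $W_\vartheta$. Schur's inequality states that the sum of their squared moduli is at most the squared Frobenius norm. Hence

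$$1-e^{\mathrm i\vartheta}p_N(1/w)=\prod_j\Big(1-\frac{w_j(\vartheta)}w\Big),\qquad \sum_j|w_j(\vartheta)|^2\le E_N .$$

By Jensen's formula, the mean over $\vartheta$ of $\log|1-e^{\mathrm i\vartheta}z|$ is $\log^+|z|$. Take logarithms of moduli in the product identity, and average over both $\vartheta$ and the circle $|w|=t$. We find that the mean of $U$ on this circle equals the mean over $\vartheta$ of $\sum_j\log^+(|w_j(\vartheta)|/t)$. To conclude, integrate against $2\pi t\,dt$ and use

$$\int_0^\infty\log^+(|w_j|/t)\,2\pi t\,dt=\tfrac\pi2|w_j|^2 .\qquad∎$$

A polynomial that is small on $[0,1-\kappa]$ and equals one at $x=1$ must be large elsewhere in the plane. We measure this growth along the curves $t\mapsto\rho\psi(\mathrm it)$. They sweep area at a constant rate in $t$, so the estimates add up to the integral of Proposition 2.4.

**Theorem 2.5.** *Let $\kappa<1/36$ and $E_N\le NC^2$. Then*

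$$\max_{x\in[0,1-\kappa]}|p_N(x)|\ \ge\ \exp\Big(-\frac{N\gamma(C)\sqrt\kappa}{1-6\sqrt\kappa}\Big). \tag{8}$$

*The same bound holds with $N\gamma(C)$ replaced by $\frac{5\sqrt5}{3\pi}E_N$.*

**Proof.** Write the maximum as $e^{-\Gamma}$. We may assume $\Gamma>0$. For $\rho>0$, let

$$w_\rho(\eta)=\frac{1-\rho\psi(\eta)}{1-\kappa},\qquad \eta_0=h(\rho),\qquad\eta_1=h(\rho/\kappa).$$

Suppose first that $\rho>\kappa$ and $\rho\ne1$. Proposition 2.2 gives three facts.

- $w_\rho(\eta_1)=1$.
- $1/w_\rho(\mathrm it)\in(0,1-\kappa)$ for $|t|\ge1$.
- In $\overline{\mathbb H}$, $w_\rho$ has no zero if $\rho<1$, and has only a simple zero at $\eta_0$ if $\rho>1$.

Therefore

$$F(\eta)=p_N\big(1/w_\rho(\eta)\big)\Big(\frac{\eta-\eta_0}{\eta+\eta_0}\Big)^N$$

is bounded and holomorphic in $\mathbb H$ and continuous on $\overline{\mathbb H}$. (The last factor is $1$ when $\eta_0=0$.) Poisson's inequality reads

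$$\log|F(\eta_1)|\le\int_{\mathbb R}\log|F(\mathrm it)|\,\frac{\eta_1\,dt}{\pi(t^2+\eta_1^2)} .$$

The left side equals $-2N\operatorname{artanh}(\eta_0/\eta_1)$. On the right, $\log|F(\mathrm it)|$ is at most $-\Gamma$ for $|t|\ge1$, and at most $U(w_\rho(\mathrm it))$ otherwise. The kernel has mass one and is bounded by $1/(\pi\eta_1)$. Multiplying by $\eta_1$, we obtain

$$\Gamma\Big(\eta_1-\frac2\pi\Big)\le2N\eta_1\operatorname{artanh}\frac{\eta_0}{\eta_1}+\frac1\pi\int_{-1}^1U(w_\rho(\mathrm it))\,dt .$$

Since $\eta^2\psi$ increases, $\eta_0^2\le\kappa\eta_1^2$. The lower bound on $\psi$ gives $1+\eta_1\ge\sqrt{\rho/(5\kappa)}$. Using $\operatorname{artanh}q\le q/(1-q^2)$, we get

$$\Gamma\Big(\sqrt{\frac{\rho}{5\kappa}}-2\Big)\le\frac{2Nh(\rho)}{1-\kappa}+\frac1\pi\int_{-1}^1U(w_\rho(\mathrm it))\,dt. \tag{9}$$

This also holds for $\rho\le\kappa$, where the left side is negative.

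Let $a$ correspond to $C$ in (5), and integrate (9) against $\rho\,d\rho$ over $(0,\rho_a)$. By item 3 of Proposition 2.2 and by Proposition 2.4, the last term contributes at most

$$\frac1\pi\cdot\frac{4(1-\kappa)^2}{3\pi}\cdot\frac\pi2E_N\le\frac{2E_N}{3\pi}.$$

Identity (7) now gives

$$\Gamma\Big(\frac{2\rho_a^{5/2}}{5\sqrt{5\kappa}}-\rho_a^2\Big)\le\frac{2N}{1-\kappa}\Big(\int_0^{\rho_a}h(\rho)\rho\,d\rho+\frac{C^2}{3\pi}\Big)=\frac{4Na\rho_a^2}{5(1-\kappa)} .$$

Equivalently,

$$\Gamma\,(1-\kappa)\Big(1-\tfrac52\sqrt{5\kappa/\rho_a}\Big)\le N\gamma(C)\sqrt\kappa .$$

As $\rho_a\ge1$ and $\kappa\le\sqrt\kappa/6$, the factor multiplying $\Gamma$ is at least $1-6\sqrt\kappa$. This proves (8). Integrating (9) over $(0,1)$ instead, where $h=0$, proves the second claim. ∎

The bound also applies to methods that choose their weights from the data.

**Corollary 2.6.** *Let $\kappa<1/36$. For each $N$ there are a problem (3) in dimension $N+1$ and a starting point such that, for all weights with $E_N\le NC^2$, the ratio $\|r_N\|/\|r_0\|$ is at least $(2N+1)^{-1/2}$ times either bound of Theorem 2.5.*

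**Proof.** Let $G$ be diagonal, with the $N+1$ Chebyshev nodes of $[0,1-\kappa]$ as entries, and let $r_0=\mathbf 1$. Let $\alpha_0,\dots,\alpha_N$ be the Chebyshev coefficients of $p_N$ on this interval. Discrete orthogonality gives $\|r_N\|^2/\|r_0\|^2=\alpha_0^2+\frac12\sum_{j\ge1}\alpha_j^2$. By Cauchy–Schwarz, $\max|p_N|\le\sum_j|\alpha_j|\le\sqrt{2N+1}\,\|r_N\|/\|r_0\|$. ∎

In [14] the constraint on $k$ weights is written $(1+\tau)/\sqrt k$. If $\tau$ stays fixed while the memory grows, then $E_N\le(1+\tau)^2(1+\log N)$, and the worst-case residual decays at best polynomially in $N$. This is why we keep the norm bound $C$ fixed instead.

### 2.4 Optimal Convergence Rate

The function $\psi$ also generates weights that match the lower bound.

**Theorem 2.7.** *Let $C>0$ and $\sqrt\kappa<\min\{1/6,\gamma(C)/2\}$. Then*

$$\gamma(C)\sqrt\kappa\ \le\ \liminf_{N\to\infty}\frac{-\log\mathcal O_N^{C,\kappa}}N\ \le\ \limsup_{N\to\infty}\frac{-\log\mathcal O_N^{C,\kappa}}N\ \le\ \frac{\gamma(C)\sqrt\kappa}{1-6\sqrt\kappa}.$$

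*The exponent $\gamma(C)\sqrt\kappa$ is achieved by a scheme that, after finitely many steps, applies fixed weights to a window of fixed length.*

**Proof.** Admissible weights satisfy $E_N\le NC^2+m$. The last inequality thus follows from Theorem 2.5 and the continuity of $\gamma$.

For the first inequality, let $a$ correspond to $C$ and set

$$\chi(\zeta)=1-\rho_a\,\psi\Big(a\,\frac{1+\zeta}{1-\zeta}\Big)=\sum_{j\ge1}\chi_j\zeta^j .$$

This function is holomorphic in the unit disc, is continuous on its closure, and has real coefficients. By Proposition 2.2, it omits $[1,\infty)$ in the open disc.

Since $\chi(0)=0$, the sum $\sum_j\chi_j^2$ is twice the mean of $(\operatorname{Im}\chi)^2$ on the unit circle. The uniform measure on the circle corresponds to $a\,dt/(\pi(t^2+a^2))$ on the imaginary axis. Item 2 of Proposition 2.2 and identity (6) therefore give

$$\sum_j\chi_j^2=2\rho_a^2\int_{-1}^1\frac{9\pi^2}{16}\,t^2(1-t^2)^2\,\frac{a\,dt}{\pi(t^2+a^2)}=C^2 .$$

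Let $\eta_1=h(\rho_a/\kappa)>a$ and $q=(\eta_1-a)/(\eta_1+a)$, so that $\chi(q)=1-\kappa$. From $\eta_1^2\psi(\eta_1)\le1/5$ we get $a/\eta_1\ge\gamma\sqrt\kappa/2\ge\kappa$. Hence

$$q<e^{-\gamma\sqrt\kappa},\qquad q<1-\kappa .$$

The function $c(\zeta)=\chi(q\zeta)/(1-\kappa)$ therefore has $c(0)=0$, $c(1)=1$, and a coefficient sequence of norm strictly less than $C$. It is holomorphic in a neighborhood of the closed disc $\mathbb B=\{|\zeta|\le e^{\gamma\sqrt\kappa}\}$, on which it omits the closed set $[1/(1-\kappa),\infty)$.

Truncate its Taylor series at degree $J$ and divide by the value at $1$. By uniform convergence on $\mathbb B$, the resulting polynomial $\tilde c(\zeta)=\sum_{j=1}^J\tilde c_j\zeta^j$ keeps all these properties when $J$ is large.

Use uniform weights for $k<J$, and the weights $c^k_{k-j}=\tilde c_j$, $1\le j\le J$, for $k\ge J$. These are admissible. The recurrence for $p_k$ gives

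$$\sum_{k\ge0}p_k(x)\zeta^k=\frac{Q(x,\zeta)}{1-x\tilde c(\zeta)}$$

for a polynomial $Q$. The denominator does not vanish on the compact set $[0,1-\kappa]\times\mathbb B$. Cauchy's estimate yields $|p_N(x)|=O(e^{-N\gamma\sqrt\kappa})$, uniformly in $x\in[0,1-\kappa]$. ∎

Since $\gamma<2$, no fixed bound on the weights, in $\ell_2$ or in $\ell_1$, allows the Chebyshev rate once $\kappa$ is small. On the other hand, every bound allows an exponent of order $\sqrt\kappa$.

The offline problem behaves differently. A polynomial of degree $N$ whose monomial coefficients have norm at most $C$ is bounded by $C\sqrt{N+1}\,e^{2\kappa N}$ on the disc $|x-1|\le2\kappa$. In this disc, the slit $[1-2\kappa,1-\kappa]$ has a harmonic measure at $1$ that is an absolute constant. By the two-constants theorem, the offline exponent as $N\to\infty$ is $O(\kappa)$ for every fixed $C$.

## 3 Online CNA with Perturbations

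The weights of Theorem 2.7 depend on $\kappa$. We now study the adaptive method, which is CNA from [14] run online with mixing parameter one and full memory.

> **Algorithm 1 (Online CNA).** Given $y_0$ and $C>0$, for $k=1,2,\dots$
>
> 1. Form $R_k=[r_0,\dots,r_{k-1}]$.
> 2. Choose any $c^k\in\operatorname{argmin}\{\|R_kc\|:\ \mathbf 1^Tc=1,\ \|c\|\le C_k\}$.
> 3. Set $y_k=\sum_{i<k}c^k_i\,g(y_i)$.

In this section $g$ is arbitrary. Fix a matrix $G$ as in (3), and write

$$A=I-G,\qquad z_k=R_kc^k,\qquad \varepsilon_k=r_k-Gz_k,\qquad\theta=\frac{C^2}{1+C^2}.$$

The perturbations $\varepsilon_k$ vanish when $g$ is the linear map (3). We pad weight vectors with zeros. The feasible sets are then nested for $k\ge m$, so $\|z_k\|$ is nonincreasing from that index on.

For $k>m$ the uniform weights are strictly feasible. Hence there is a multiplier $\lambda_k\ge0$ such that

$$c^k\in\operatorname*{argmin}_{\mathbf 1^Tc=1}\ \|R_kc\|^2+\lambda_k\|c\|^2,\qquad\lambda_k\|c^k\|^2=\lambda_kC^2. \tag{10}$$

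**Proposition 3.1.** *Let $u_k=c^k-\mathbf e_k$. For $m\le i<j$ and $k\ge m$,*

$$z_i^TAz_j+\lambda_j\,u_i^Tu_j=\varepsilon_i^Tz_j, \tag{11}$$

$$\theta^2\big(z_k^TAz_k+(1+C^2)\lambda_{k+1}\big)\le\|z_k\|^2-\|z_{k+1}\|^2+\theta\|\varepsilon_k\|\big(2\|z_k\|+\|\varepsilon_k\|\big). \tag{12}$$

**Proof.** The vector $u_i$ sums to zero and is supported on $\{0,\dots,j-1\}$. It also satisfies $R_ju_i=z_i-r_i=Az_i-\varepsilon_i$. Stationarity of (10) at step $j$, in the direction $u_i$, gives (11).

For (12), test (10) at step $k+1$ with $c=(1-\theta)c^k+\theta\mathbf e_k$. Since $\|c\|^2\le(1-\theta)^2C^2+\theta^2=\theta$, we obtain

$$\|z_{k+1}\|^2+\lambda_{k+1}(C^2-\theta)\le\|(I-\theta A)z_k+\theta\varepsilon_k\|^2 .$$

Conclude using $C^2-\theta=\theta^2(1+C^2)$ and $(I-\theta A)^2\preceq I-\theta^2A$. ∎

With a constant multiplier and no perturbation, (11) would say that the vectors $(A^{1/2}z_j,\sqrt\lambda\,u_j)$ are orthogonal, so their average would be small. Under a constraint, we have no control over how the multipliers oscillate. The next result deals with this by selecting a set of iterations, not necessarily consecutive, on which they nearly agree.

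**Proposition 3.2.** *Let $n=2^\ell$ with $\ell\ge1$. For $1\le j\le n$, let vectors $b_j,v_j$ and scalars $\nu_j\ge0$ satisfy*

$$\|v_j\|\le1,\qquad\|b_j\|^2+\nu_j\le\Delta,\qquad|b_i^Tb_j+\nu_jv_i^Tv_j|\le\delta\quad(i<j).$$

*Then there is a nonempty set $S$ of indices with*

$$\Big\|\frac1{|S|}\sum_{j\in S}b_j\Big\|^2\le\frac{6\ell^2\Delta}n+2\delta .$$

**Proof.** Since $(1+\frac1{2\ell})^{2\ell^2}\ge n$, the interval $[0,\Delta]$ is covered by $[0,\Delta/n]$ and $2\ell^2$ intervals of the form $[\nu,(1+\frac1{2\ell})\nu]$. One of these contains $\nu_j$ for all $j$ in a set $S$ with $|S|\ge n/(3\ell^2)$. It suffices to bound the squared norm of the average by $2\Delta/|S|+2\delta$.

If the interval is $[0,\Delta/n]$, expanding the square gives at most $\Delta/|S|+\Delta/n+\delta$, which is enough.

Otherwise, let $B$ and $K$ be the Gram matrices of $(b_j)_{j\in S}$ and $(v_j)_{j\in S}$, and let $H=B+\nu K$. Let $T$ be the strictly upper triangular part of $K$, and let $D=\operatorname{diag}(\nu_j-\nu)$. The hypotheses give

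$$H=\operatorname{diag}(H)-TD-DT^T+Z,$$

with $\|\operatorname{diag}(H)\|\le\Delta$, $\|D\|\le\nu/(2\ell)$ and $\|Z\|\le|S|\delta$.

Halving the ordered index set recursively writes $T$ as a sum of at most $\ell$ matrices. Each consists of off-diagonal blocks of $K$ lying in disjoint rows and columns. Each such block is a submatrix of $K-\frac12\|K\|I$, which has norm at most $\frac12\|K\|$ because $K\succeq0$. Hence $\|T\|\le\frac\ell2\|K\|$, and

$$\|H\|\le\Delta+\tfrac\nu2\|K\|+|S|\delta\le\Delta+\tfrac12\|H\|+|S|\delta,$$

where we used $0\preceq\nu K\preceq H$. Thus $\|B\|\le\|H\|\le2\Delta+2|S|\delta$. The squared norm of the average is $\mathbf 1^TB\mathbf 1/|S|^2\le\|B\|/|S|$, and the claim follows. ∎

From now on, $n=2^\ell$ is the smallest power of two with $\ell\ge1$ and $n\ge16\ell/(\theta\sqrt\kappa)$. In particular,

$$n=O\Big(\frac1{\theta\sqrt\kappa}\log\frac2{\theta\kappa}\Big). \tag{13}$$

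**Theorem 3.3.** *Let $s\ge m$ and $\omega\ge\|z_s\|$. If $\|\varepsilon_k\|\le\omega/(9\theta^2n^2)$ for $s\le k\le s+2n$, then $\|z_{s+2n}\|\le\omega/4$.*

**Proof.** Sum (12) over $s\le k\le s+2n$. There are at most $3n$ perturbation terms, each at most $3\theta\omega^2/(9\theta^2n^2)$. Their total is at most $\omega^2/(\theta n)\le\omega^2$. Therefore

$$\sum_{j=s+1}^{s+2n}\big(z_j^TAz_j+(1+C^2)\lambda_j\big)\le\frac{2\omega^2}{\theta^2}.$$

At least $n$ of these $2n$ nonnegative terms are bounded by $\Delta=2\omega^2/(\theta^2n)$. By (11), Proposition 3.2 applies to $n$ such indices, with

$$b_j=A^{1/2}z_j,\qquad v_j=\frac{u_j}{\sqrt{1+C^2}},\qquad\nu_j=(1+C^2)\lambda_j,\qquad\delta=\frac{\omega^2}{9\theta^2n^2}.$$

It produces an average $\bar z$ of some of the $z_j$ with

$$\kappa\|\bar z\|^2\le\bar z^TA\bar z\le\frac{(12\ell^2+2/9)\,\omega^2}{\theta^2n^2}\le\frac{\kappa\omega^2}{16}.$$

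The corresponding average of the weights $c^j$ is feasible at step $s+2n$, by convexity. Hence $\|z_{s+2n}\|\le\|\bar z\|\le\omega/4$. ∎

## 4 Convergence Analysis for Gradient Steps

We apply Theorem 3.3 first to quadratics, then to functions with a Lipschitz Hessian.

### 4.1 Quadratic Functions

**Theorem 4.1.** *Let $g$ satisfy (3). For every $C>0$ and $N\ge m$, Algorithm 1 satisfies*

$$\|r_N\|\le4^{-\lfloor(N-m)/(2n)\rfloor}\,\|r_0\|.$$

*It therefore reaches $\|r_N\|\le\epsilon\|r_0\|$, for $\epsilon\in(0,1)$, within*

$$O\Big(\frac{1}{\gamma(C)\sqrt\kappa}\,\log\frac2{\theta\kappa}\,\log\frac2\epsilon\Big)$$

*iterations, where the implied constant is absolute.*

**Proof.** For $k<m$ the weights are uniform, so $\|r_k\|\le\|r_0\|$ by induction. Uniform weights are feasible at step $m$, so $\|z_m\|\le\|r_0\|$. All the $\varepsilon_k$ vanish, and we apply Theorem 3.3 at $s=m,m+2n,\dots$. The first claim follows from the monotonicity of $\|z_k\|$ and from $\|r_N\|=\|Gz_N\|\le\|z_N\|$.

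For the second claim, use (13) and $m\le1/\theta$. By (2) and continuity, $\gamma(C)/\theta$ lies between two positive absolute constants. ∎

By Corollary 2.6, for small $\kappa$ and as $\epsilon\to0$, no choice of weights under the same constraint improves this worst-case count by more than a factor $O(\log\frac2{\theta\kappa})$. The algorithm uses neither $\kappa$ nor restarts.

### 4.2 Optimization of Smooth Functions

For simplicity we take $C=1$, so that $\theta=1/2$, $m=1$ and $n=O(\kappa^{-1/2}\log(2/\kappa))$.

**Proposition 4.2.** *Let $g(y)=G(y-x^*)+x^*+\xi(y)$, with $G$ as in (3). Assume that the closed ball of radius $2\|r_0\|/\kappa$ around $x^*$ contains $y_0$, and that on this ball*

$$\|\xi(y)\|\le\alpha\|y-x^*\|,\qquad\alpha\le\frac{\kappa}{14\,n^{5/2}} .$$

*Then Algorithm 1 with $C=1$ gives $\|r_{2n+1}\|\le\frac12\|r_0\|$.*

**Proof.** On the ball, $\|\xi\|\le\sigma:=\|r_0\|/(7n^{5/2})$. Since $r_i=A(y_i-x^*)-\xi(y_i)$ and $y_k=\sum_ic_i^k(y_i-r_i)$, we have

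$$A(y_k-x^*)=Gz_k+\sum_{i<k}c^k_i\,\xi(y_i).$$

We also have $\|z_k\|\le\|z_1\|=\|r_0\|$ and $\|c^k\|_1\le\sqrt k$. Suppose that $k\le2n+1$ and that all earlier iterates lie in the ball. Then the right side has norm at most $\|r_0\|+\sqrt k\,\sigma\le2\|r_0\|$, so $y_k$ lies in the ball too. By induction, for all $1\le k\le2n+1$,

$$\|\varepsilon_k\|=\Big\|\sum_{i<k}c^k_i\xi(y_i)-\xi(y_k)\Big\|\le3\sqrt n\,\sigma\le\frac{4\|r_0\|}{9n^2}.$$

Theorem 3.3 applies with $s=1$ and $\omega=\|r_0\|$. It gives $\|r_{2n+1}\|\le\frac14\|r_0\|+\|\varepsilon_{2n+1}\|\le\frac12\|r_0\|$. ∎

Now let $f$ be $L$-smooth and $\mu$-strongly convex with an $M$-Lipschitz Hessian, and take $A=\nabla^2f(x^*)/L$. Then $\|\xi(y)\|\le\frac M{2L}\|y-x^*\|^2$ and $\|y_0-x^*\|\le\|r_0\|/\kappa$. We may take $\alpha=M\|\nabla f(y_0)\|/(L\mu)$, so Proposition 4.2 applies whenever

$$\|\nabla f(y_0)\|\le\frac{\mu^2}{14\,M\,n^{5/2}} .$$

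This condition persists when the algorithm is restarted from $y_{2n+1}$. Restarting every $2n+1$ steps thus reduces the gradient norm by a factor $\epsilon$ in $O(\kappa^{-1/2}\log(2/\kappa)\log(2/\epsilon))$ gradient evaluations. Up to logarithms, the admissible initial gradient has size $\kappa^{5/4}\mu^2/M$.

Some questions remain open. We do not know whether the logarithmic factor in Theorem 4.1 is necessary, or what leading constant the greedy weights achieve. The lower bounds cover the sliding windows used in the experiments of [14], but the upper bounds for CNA do not, because (11) needs every residual since the last restart.
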